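# Two sharp thresholds for the modulus-based nonmonotone line search method for complementarity problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear complementarity problem; Modulus-based decomposition; Barzilai–Borwein step; Nonmonotone line search; Counterexample

**Abstract.** The modulus-based method of Zhang and Peng combines Barzilai–Borwein steps with a simulated annealing test. We determine two of its limits. First, with finite temperatures tending to zero, the method converges globally for the gradients of all $\mu$-strongly convex, $L$-smooth functions if and only if $\sqrt L-\sqrt\mu<2$. For all $\mu$-strongly monotone, $L$-Lipschitz mappings, the exact condition is $L^2-\mu^2<4\mu$. Strictly beyond either threshold, there is a planar problem on which no real step sizes along the residual converge unless the residual first grows by a fixed factor. Second, without cooling, the method converges locally at a strictly complementary solution whose Jacobian is symmetric positive definite with norm at most $2$. This constant is optimal if the cap on the step may be large and the initial step is not $1/2$. For every larger bound there is a three-dimensional linear complementarity problem on which open sets of starting points, arbitrarily near the solution, lead to cycles.

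## 1. Introduction

Given a mapping $f:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.\tag{1.1}$$

When $f(x)=Mx+q$, it is a linear complementarity problem (LCP). Modulus-based methods replace (1.1) by the equation

$$F(u):=f(u+|u|)+u-|u|=0.\tag{1.2}$$

Bai [2] developed matrix splitting iterations for this equation in the linear case. Up to a factor of two in the variable, $F$ is the normal map of Robinson [3]. Zhao and Li [4] gave sufficient conditions for its monotonicity. In the present scaling, these are cocoercivity of $f$ with modulus above $1/4$, or $L^2<4\mu$ for a $\mu$-strongly monotone, $L$-Lipschitz mapping.

A second line of work concerns the Barzilai–Borwein (BB) step [5]. For symmetric positive definite linear systems, Raydan [6] proved convergence without a line search, Dai and Liao [7] proved R-linear convergence, and Yang and Yuan [8] determined the sharp asymptotic rate. Li, Jiang and Hong [9] found open sets of such systems and starting points on which the rate is only linear. Dai, Liao and Li [10] analyzed nonsymmetric systems in two variables.

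Cycles are known outside the linear setting. Dai and Fletcher [11] found one for the projected BB method, and Burdakov, Dai and Huang [12] found one for a nonquadratic strongly convex function. These cycles rely on changes of the active set or of the curvature. For nonlinear equations, La Cruz, Martínez and Raydan [13] safeguarded the BB step by combining the nonmonotone line searches of [14,15].

Zhang and Peng [1] applied BB steps along $-F$ to (1.2), with the annealing test of Dong, Li and Peng [16]. They proved subsequential convergence under geometric cooling, assuming that the generalized Jacobian of $F$ is continuous and uniformly positive definite on a bounded level set. This leaves open which mappings $f$ the method can handle, and whether cooling is needed.

We address both questions. For LCPs with a symmetric positive definite matrix satisfying $\|M\|\le L$, the results are as follows.

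- If $L\le4$, every temperature schedule tending to zero gives global convergence (Theorem 3.3).
- If $L>4$, the method can break down at any finite initial temperature. No choice of real step sizes repairs this within a summable nonmonotone line search on $\|F\|^2$ (Theorems 4.1 and 4.3).
- If $L\le2$, no safeguard is needed near a strictly complementary solution (Theorem 3.6).
- If $L>2$, the uncooled method can cycle arbitrarily near such a solution, without ever changing the active set. This happens from an open set of starting points, provided the step cap is large enough and the initial step is not $1/2$ (Theorem 4.7).

The first two statements are proved for nonlinear mappings, with the exact dependence on $\mu$ and $L$. Their sufficient conditions refine those of [4]. The last statement shows that Raydan's theorem does not survive the modulus reformulation, even after the active set has been identified.

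Section 2 states the method. Section 3 proves the convergence results, and Section 4 shows that they are sharp. Section 5 draws conclusions, and Appendix A contains an expansion used in Section 4.

## 2. The modulus-based nonmonotone line search method

We use the Euclidean norm and its induced matrix norm. A matrix $J$, symmetric or not, is called positive definite if $r^TJr>0$ for all $r\ne0$. Put

$$x(u)=u+|u|,\qquad w(u)=u-|u|,\qquad h(u)=\|F(u)\|^2 .$$

By [1, Theorem 2.1], zeros $u^*$ of $F$ correspond to solutions $x^*$ of (1.1) through $x^*=x(u^*)$ and $u^*=\frac12(x^*-f(x^*))$.

For $S\subset\{1,\dots,n\}$, let $O_S$ be the open orthant in which $u_i>0$ for $i\in S$ and $u_i<0$ otherwise. Given a matrix $M$, list the indices in $S$ first and set

$$J_S=\begin{pmatrix}A&0\\B&I\end{pmatrix},\qquad A=M_{SS},\quad B=M_{S^cS}.\tag{2.1}$$

If $f(x)=Mx+q$, then $F(u)=2J_Su+q$ on the closure of $O_S$. Completing a square shows that $J_S$ is positive definite exactly when

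$$\|Bv\|^2<4v^TAv\quad\text{for all }v\ne0.\tag{2.2}$$

---

**Algorithm 1** (MBNLS with a general temperature schedule)

**s0.** Choose $u_0\in\mathbb R^n$, $c>0$, $\beta\in(0,1)$, $\theta\ge1$, $\alpha_0>0$, a cap $\alpha_{\max}\in[\alpha_0,\infty]$, and temperatures $T_k\in(0,\infty]$. Put $k=0$.

**s1.** Stop if $F(u_k)=0$.

**s2.** Form the trial point $z_k=u_k-\alpha_kF(u_k)$ and draw $\xi_k\in[1/\theta,\theta]$. Put $u_{k+1}=z_k$ and go to **s4** if

$$h(z_k)\le(1-c\alpha_k)h(u_k)+\xi_kT_k.\tag{2.3}$$

**s3.** Otherwise put $u_{k+1}=u_k-\lambda\alpha_kF(u_k)$, where $\lambda$ is the first of $1,\beta,\beta^2,\dots$ with

$$h(u_k-\lambda\alpha_kF(u_k))\le(1-c\lambda^2\alpha_k)h(u_k).\tag{2.4}$$

**s4.** With $s_k=u_{k+1}-u_k$, put

$$\alpha_{k+1}=\min\left\{\frac{\|s_k\|^2}{s_k^T(F(u_{k+1})-F(u_k))},\ \alpha_{\max}\right\}.$$

Increase $k$ by one and return to **s1**.

---

**Remark 2.1.**

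(1) The method of [1], with tolerance zero, has $T_k=\gamma^kT_0$ for some $\gamma\in(0,1)$, together with $c<10^{-2}$ and $\alpha_{\max}\le10^2$. Its random number is $e^{-\xi_k}$. All results below hold for every outcome of the draws.

(2) Taking $T_k\equiv\infty$ and $\alpha_{\max}=\infty$ gives the BB iteration without any safeguard.

## 3. Convergence analysis

Let $0<\mu\le L$. Denote by $\mathcal M(\mu,L)$ the class of $\mu$-strongly monotone, $L$-Lipschitz mappings on $\mathbb R^n$, with $n$ arbitrary. Denote by $\mathcal G(\mu,L)$ the subclass of gradient mappings. To each class we attach the number

$$\chi=\frac{L^2-\mu^2}{\mu}\ \text{ for }\mathcal M(\mu,L),\qquad \chi=(\sqrt L-\sqrt\mu)^2\ \text{ for }\mathcal G(\mu,L).\tag{3.1}$$

**Assumption 3.1.** One of the following holds.

(a) The mapping $f$ belongs to one of these classes, and $\chi<4$ for that class.

(b) The mapping is $f(x)=Mx+q$, and every $J_S$ is positive definite.

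**Lemma 3.2.** *Under Assumption 3.1, $F$ is Lipschitz continuous and strongly monotone on $\mathbb R^n$.*

**Proof.** Lipschitz continuity is immediate. Every segment splits into finitely many pieces lying in closed orthants. It therefore suffices to prove strong monotonicity on each closed orthant, which is clear in case (b).

In case (a), let $\Delta$ denote differences between two points of one closed orthant. Then $\Delta x\perp\Delta w$ and $\Delta x+\Delta w=2\Delta u$. Write $\Delta f=a\Delta x+e$ with $e\perp\Delta x$ and $a\in[\mu,L]$. We claim that

$$\|e\|^2\le\chi a\|\Delta x\|^2.$$

For $\mathcal M(\mu,L)$, this follows from $\|e\|^2\le(L^2-a^2)\|\Delta x\|^2$. For $\mathcal G(\mu,L)$, the standard inequality $(\Delta f-\mu\Delta x)^T(\Delta f-L\Delta x)\le0$ [17, Theorem 2.1.12] gives $\|e\|^2\le(a-\mu)(L-a)\|\Delta x\|^2$. Moreover,

$$(a-\mu)(L-a)=a(L+\mu-a-\mu L/a)\le\chi a.$$

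The claim now yields

$$2\Delta F^T\Delta u=a\|\Delta x\|^2+e^T\Delta w+\|\Delta w\|^2\ge\Big(1-\frac{\sqrt\chi}2\Big)\big(a\|\Delta x\|^2+\|\Delta w\|^2\big).$$

Hence $F$ is strongly monotone with modulus $(2-\sqrt\chi)\min\{\mu,1\}$. □

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $T_k\to0$. Then Algorithm 1 is well defined, and $x(u_k)$ converges to the unique solution of (1.1) from every starting point. Under geometric cooling the convergence is R-linear.*

**Proof.** Let $F$ be $\delta$-strongly monotone and $\ell$-Lipschitz. It has a unique zero $u^*$, and $\|u-u^*\|\le\|F(u)\|/\delta$.

The quotient in **s4** lies in $[1/\ell,1/\delta]$, so all $\alpha_k$ lie in a compact subinterval of $(0,\infty)$. For $\alpha>0$, expanding $\|F(u)+\Delta F\|^2$ gives

$$h(u-\alpha F(u))\le(1-2\delta\alpha+\ell^2\alpha^2)h(u).$$

Thus (2.4) holds whenever $\lambda\le2\delta/(\ell^2\alpha_k+c)$. Step **s3** terminates, and the accepted values of $\lambda$ are bounded away from zero.

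By (2.3) and (2.4), there is $c_0\in(0,1)$ such that

$$h(u_{k+1})\le(1-c_0)h(u_k)+\theta T_k\quad\text{for all }k.$$

Both conclusions follow from this recursion. □

Neither continuity of the Jacobian nor summability of the temperatures was used. We next ask when cooling can be omitted altogether.

**Assumption 3.4.** The solution $x^*$ satisfies $x^*+f(x^*)>0$, and $f$ is continuously differentiable near $x^*$. The matrix $M=f'(x^*)$ is symmetric positive definite with $\|M\|\le2$.

Under this assumption $u^*$ lies in some $O_S$, and $F'(u^*)=2J$ with $J=J_S$. The eigenvalues of $J$ lie in $(0,2]$, but $J$ need not be symmetric or diagonalizable. The next inequality takes the place of symmetry.

**Lemma 3.5.** *Suppose that Assumption 3.4 holds. Let $\lambda$ be an eigenvalue of $J$, and let $r\neq0$ belong to the sum of the generalized eigenspaces for eigenvalues at least $\lambda$. Then $r^TJr>\frac\lambda2\|r\|^2$.*

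**Proof.** Write $r=(v,y)$ according to (2.1). If $v=0$, then $Jr=r$, so $\lambda\le1$ and the claim holds.

Let $v\ne0$. The projection $r\mapsto v$ intertwines $J$ and $A$. Hence $v$ lies in the spectral subspace of $A$ for $[\lambda,2]$.

Let $\mu>0$ be the least eigenvalue of $M$. The matrix $(M-\mu I)(2I-M)$ is positive semidefinite, and its leading block gives

$$\|Bv\|^2\le v^T(A-\mu I)(2I-A)v\le(2-\lambda)\,v^T(A-\mu I)v.$$

It follows that $|y^TBv|\le\frac12v^T(A-\mu I)v+\frac{2-\lambda}2\|y\|^2$. Therefore

$$r^TJr=v^TAv+y^TBv+\|y\|^2\ge\frac\lambda2\|r\|^2+\frac\mu2\|v\|^2 .\qquad\square$$

**Theorem 3.6.** *Suppose that Assumption 3.4 holds and $\inf_kT_k>0$. If $u_0$ is sufficiently close to $u^*$, then Algorithm 1 accepts every trial point and converges R-linearly to $u^*$. This includes the case $T_k\equiv\alpha_{\max}=\infty$.*

**Proof.** We adapt the induction over eigenvalues in [6,7] to a Schur basis. Choose orthonormal coordinates in which $J$ is lower triangular, with diagonal entries $\lambda_1\le\dots\le\lambda_n$. Write $r^{(j)}$ for the coordinates of $r$.

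The subspace on which $r^{(i)}=0$ for all $i<j$ is invariant, with eigenvalues at least $\lambda_j$. By Lemma 3.5 and compactness, there is $\sigma\in(0,1)$ such that, for every $j$ and every $J'$ with $\|J'-J\|\le\sigma$,

$$\sum_{i<j}|r^{(i)}|\le\sigma\|r\|\quad\Longrightarrow\quad r^TJ'r\ge\Big(\frac{\lambda_j}2+\sigma\Big)\|r\|^2.\tag{3.2}$$

Let $\varepsilon\in(0,\sigma]$, and let $U$ be a ball about $u^*$ on which $\|\frac12F'-J\|\le\varepsilon$. Consider the iteration that accepts every trial point, and suppose that $u_0,\dots,u_N\in U$. Put $r_k=F(u_k)$ and $t_k=2\alpha_k$. For $k<N$,

$$r_{k+1}=(I-t_kJ_k)r_k,\qquad t_{k+1}=\min\left\{\frac{\|r_k\|^2}{r_k^TJ_kr_k},\,2\alpha_{\max}\right\},$$

where $J_k$ is the average of $\frac12F'$ over the segment $[u_k,u_{k+1}]$.

By (3.2) with $j=1$, the steps $t_0,\dots,t_N$ lie in a fixed compact subinterval of $(0,\infty)$. Hence there is $\vartheta_0\in(0,1)$ such that $|1-t_k\lambda_j|\le\vartheta_0$ whenever $r_{k-1}$ satisfies the premise of (3.2) for $j$. Fix $\vartheta\in(\vartheta_0,1)$ and define

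$$R_j=\max_{k\le N}\vartheta^{-k}|r_k^{(j)}|,\qquad R=\sum_jR_j,\qquad E_j=\|r_0\|+\varepsilon R+\sum_{i<j}R_i.$$

Below, $C$ denotes constants independent of $N$, $\varepsilon$ and $u_0$. We claim that

$$|r_{k+1}^{(j)}|\le\vartheta_0|r_k^{(j)}|+CE_j\vartheta^k,\qquad 0\le k<N.\tag{3.3}$$

For $k=0$ this follows from $\|r_1\|\le C\|r_0\|$. Let $k\ge1$. If $r_{k-1}$ satisfies the premise of (3.2), then (3.3) follows from the triangular form of $J$ and $\|J_k-J\|\le\varepsilon$. Otherwise $\|r_{k-1}\|<\sigma^{-1}E_j\vartheta^{k-1}$, and (3.3) follows from $\|r_{k+1}\|\le C\|r_{k-1}\|$.

Inequality (3.3) gives $R_j\le CE_j$. Induction on $j$ then gives $R\le C_1(\|r_0\|+\varepsilon R)$ for a constant $C_1$. Fixing $\varepsilon\le1/(2C_1)$, we obtain

$$\|r_k\|\le2C_1\vartheta^k\|r_0\|,\qquad k\le N.\tag{3.4}$$

Summing the steps gives $\|u_{N+1}-u_0\|\le C\|r_0\|$. Thus $u_{N+1}\in U$ if $u_0$ is close enough to $u^*$, independently of $N$. By induction, (3.4) holds for all $k$. Since $F$ is strongly monotone on $U$, the iterates converge R-linearly.

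Finally, $h(u_{k+1})+c\alpha_kh(u_k)\le Ch(u_0)$. This is below $\inf_kT_k/\theta$ when $u_0$ is near $u^*$, so (2.3) always holds. □

## 4. Counterexamples

### 4.1. The threshold for global convergence

We use the matrices

$$\begin{pmatrix}a&-b\\b&a\end{pmatrix}\quad\text{with } a=\mu,\ \ b=\sqrt{L^2-\mu^2},\tag{4.1}$$

$$\begin{pmatrix}a&b\\b&\mu+L-a\end{pmatrix}\quad\text{with } a=\sqrt{\mu L},\ \ b=\sqrt{(a-\mu)(L-a)}.\tag{4.2}$$

The first defines affine mappings in $\mathcal M(\mu,L)$. The second has eigenvalues $\mu$ and $L$, so it defines affine mappings in $\mathcal G(\mu,L)$. In both cases,

$$J_{\{1\}}=\begin{pmatrix}a&0\\b&1\end{pmatrix},\qquad b^2=\chi a.\tag{4.3}$$

**Theorem 4.1.** *Fix the parameters of Algorithm 1, with finite temperatures tending to zero.*

*(i) For a given matrix $M$, the algorithm is well defined and converges to a solution for all $q$ and $u_0$ if and only if every $J_S$ is positive definite.*

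*(ii) For either class in (3.1), it is well defined and converges to a solution for every mapping in the class and every $u_0$ if and only if $\chi<4$.*

*The necessity statements require only $T_0<\infty$.*

**Proof.** Sufficiency is Theorem 3.3.

Suppose that $r^TJ_Sr\le0$ for some $r\ne0$. Scale $r$ so that $c\alpha_0\|r\|^2>\theta T_0$. Choose $u_0\in O_S$ with $u_0-\alpha_0r\in O_S$, and put $q=r-2J_Su_0$. Then $F(u_0)=r$, and

$$h(u_0-\alpha r)=\|r-2\alpha J_Sr\|^2\ge h(u_0),\qquad0<\alpha\le\alpha_0.$$

So (2.3) fails, and (2.4) fails for every $\lambda$. This proves necessity in (i).

If $\chi\ge4$, the matrix (4.3) violates (2.2). This proves necessity in (ii). □

One might try to avoid this breakdown with longer steps, negative steps or a more tolerant line search. The next lemma shows how much tolerance would be needed.

**Lemma 4.2.** *Let $J=\begin{pmatrix}a&0\\b&1\end{pmatrix}$ with $a>0$, and put $K=\max_{\tau\ge0}\|e^{-\tau J}\|$. Suppose that $\|e^{-\tau_*J}r_0\|>\varrho\|r_0\|$ for some $\tau_*>0$ and $\varrho\ge1$. Let $r_{k+1}=(I-t_kJ)r_k$ with arbitrary real $t_k$. If $\|r_k\|\le\varrho\|r_0\|$ for all $k$, then $\|r_k\|>(\varrho/K)\|r_0\|$ for all $k$.*

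**Proof.** Put $\bar t=1/\max\{a,1\}$. For $t<\bar t$, let $\lambda\mapsto\sigma(t)-\tau(t)\lambda$ be the affine function interpolating $\log(1-t\lambda)$ at $\lambda=a$ and $\lambda=1$. When $a=1$, take the tangent at $1$. The two functions then agree on the matrix $J$, so

$$I-tJ=e^{\sigma(t)}e^{-\tau(t)J}.$$

The function $\log(1-t\lambda)$ is concave in $\lambda$ and vanishes at $0$, which lies to the left of both nodes. Hence $\sigma(t)\ge0$. Also, $\tau$ is continuous, $\tau(0)=0$, and $\tau(t)\to\infty$ as $t\uparrow\bar t$.

We show by induction that

$$r_k=e^{\sigma_k}e^{-\tau_kJ}r_0\quad\text{with }\sigma_k\ge0\text{ and }\tau_k<\tau_*.$$

This holds for $k=0$. The induction step can fail only if $t_k\ge\bar t$ or $\tau_k+\tau(t_k)\ge\tau_*$. In either case, some $t<\bar t$ between $0$ and $t_k$ satisfies $\tau_k+\tau(t)=\tau_*$. Then

$$\|(I-tJ)r_k\|\ge\|e^{-\tau_*J}r_0\|>\varrho\|r_0\|.$$

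But $(I-tJ)r_k$ is a convex combination of $r_k$ and $r_{k+1}$, which contradicts the hypothesis.

Finally, $\varrho\|r_0\|<\|e^{-\tau_*J}r_0\|\le K\|e^{-\tau_kJ}r_0\|\le K\|r_k\|$. □

**Theorem 4.3.** *Suppose that $\chi>4$ for one of the classes in (3.1). There is $K>1$ with the following property. For every $\varrho\in[1,K)$ and $H>0$, the class contains an LCP in two variables with a nonempty open set of starting points, all satisfying $h(u_0)>H$, from which every sequence*

$$u_{k+1}=u_k-\alpha_kF(u_k),\qquad\alpha_k\in\mathbb R,$$

*with $\sup_k\|F(u_k)\|\le\varrho\|F(u_0)\|$ satisfies $\inf_k\|F(u_k)\|\ge(\varrho/K)\|F(u_0)\|$.*

**Proof.** Take the matrix (4.1) or (4.2), let $J$ be given by (4.3), and let $K$ be as in Lemma 4.2. Since $b^2>4a$, some $r$ has $r^TJr<0$. For this $r$, the norm $\|e^{-\tau J}r\|$ initially increases, so $K>1$.

Choose $u^*$ so far inside $O_{\{1\}}$ that this orthant contains the ellipse

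$$\{u:\|2J(u-u^*)\|\le2K\sqrt H\},$$

and put $q=-2Ju^*$.

The mapping $F$ is injective. Indeed, $\Delta w^T\Delta x\ge0$ for any two points, so $\Delta F^T\Delta x\ge\mu\|\Delta x\|^2$. Thus $\Delta F=0$ forces $\Delta x=0$, and then $\Delta w=0$. Consequently, the ellipse is the entire set on which $\|F\|\le2K\sqrt H$.

Choose $\tau_*$ with $\|e^{-\tau_*J}\|=K$. The starting points whose residuals satisfy

$$\sqrt H<\|r_0\|<2\sqrt H,\qquad\|e^{-\tau_*J}r_0\|>\varrho\|r_0\|$$

form a nonempty open set. Every sequence in the statement stays in the ellipse, so Lemma 4.2 applies with $t_k=2\alpha_k$. □

**Remark 4.4.**

(1) The theorem covers every line search that enforces $h(u_{k+1})\le\max_{j\le k}h(u_j)+\delta_k$ for a fixed summable sequence $\delta_k\ge0$. It suffices to take $\varrho>1$ and $(\varrho^2-1)H\ge\sum_k\delta_k$. This includes the rule of [1].

(2) The required growth can be large. If $\mu<1<L$, take $a=1$ in (4.2). Then $e^{-J}$ has the entry $-b/e$, so $K\ge\sqrt{(1-\mu)(L-1)}/e$.

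### 4.2. The threshold for convergence without cooling

We now show that the constant $2$ in Theorem 3.6 is optimal. We first find an attracting cycle of residual directions, an approach also used for symmetric systems in [9]. We then shift the spectrum. The shift leaves the directions unchanged and lets us cancel the decay of the residual.

For $b>0$ and small $\varepsilon>0$, put $\nu=\varepsilon^3$ and $\kappa=b\varepsilon^5$. For $a\in(0,1)$, set

$$J_0=\begin{pmatrix}0&0&0\\0&1&0\\\kappa&\nu&1\end{pmatrix},\qquad J=aI+(1-a)J_0,\qquad\bar a=\frac a{1-a}.$$

Consider the BB iteration without safeguards for $F(u)=2J(u-u^*)$. Define $\rho_k$ by $1/(2\alpha_k)=a+(1-a)\rho_k$. The residuals satisfy

$$r_{k+1}=\frac{(\rho_kI-J_0)r_k}{\rho_k+\bar a},\qquad\rho_{k+1}=\frac{r_k^TJ_0r_k}{\|r_k\|^2}.\tag{4.4}$$

Write $r_k=p_k(1,v_k,y_k-\kappa)^T$, and put $Y_k=y_k/v_k$ and $G_k=\nu/(\rho_k-1)$. Then

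$$p_{k+1}=\frac{\rho_k}{\rho_k+\bar a}\,p_k,\qquad v_{k+1}=\Big(1-\frac1{\rho_k}\Big)v_k,\qquad Y_{k+1}=Y_k-G_k.\tag{4.5}$$

The evolution of $(v_k,Y_k,\rho_k)$ does not involve $a$ or $p_k$. We describe this state at time $1$ by coordinates $P=(\zeta,\eta,\omega)$, defined by

$$v_1=\zeta\eta^3\varepsilon^{-10},\qquad Y_1=\eta/\varepsilon,\qquad G_1=Y_1+1/Y_1-\omega\varepsilon^3.\tag{4.6}$$

Let $\Phi_\varepsilon(P)=(\zeta',\eta',\omega')$ be the same coordinates at time $8$.

**Lemma 4.5.** *On compact subsets of $\{0<\zeta<b,\ \eta>0,\ \omega\in\mathbb R\}$, the map $\Phi_\varepsilon$ is defined for all small $\varepsilon$, and*

$$\zeta'=\frac1{\eta^4(b-\zeta)}+O(\varepsilon^2),\qquad\eta'=\eta+\varepsilon^2\Psi(P)+O(\varepsilon^4),\qquad\omega'=1+O(\varepsilon^2),\tag{4.7}$$

*where $\Psi(P)=\omega\eta^2+2/\eta-(\zeta\eta)^{-2}$. The remainder bounds also hold for first derivatives with respect to $P$. Moreover, $\rho_1,\dots,\rho_4=1+O(\varepsilon^4)$, and, up to factors $1+O(\varepsilon^2)$,*

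$$\rho_5=\zeta^2\varepsilon^4,\qquad\rho_6=-\zeta(b-\zeta)\varepsilon^{10},\qquad\rho_7=\varepsilon^2/\zeta^2.\tag{4.8}$$

The proof is a direct calculation, given in Appendix A. Now fix $m\in(0,1)$ and set

$$\eta_*=\Big(\frac{2m}{1-m}\Big)^{1/3},\qquad\zeta_*=\frac{\sqrt m}{\eta_*^2},\qquad b=\zeta_*\Big(1+\frac1m\Big),\qquad P_*=(\zeta_*,\eta_*,1).\tag{4.9}$$

**Lemma 4.6.** *The point $P_*$ has arbitrarily small compact neighborhoods $Q$ such that, for all sufficiently small $\varepsilon$, the map $\Phi_\varepsilon$ is a contraction of $Q$ into itself in a suitable norm. Its fixed point $P_\varepsilon$ tends to $P_*$ as $\varepsilon\to0$.*

**Proof.** Put $Z=1/(\eta^4(b-\zeta))$. By (4.9), $Z(P_*)=\zeta_*$ and $\Psi(P_*)=0$. Let $s=(\zeta_*\eta_*)^{-2}=\eta_*^2+2/\eta_*$. The derivatives at $P_*$ are

$$Z_\zeta=m,\qquad Z_\eta=-\frac{4\zeta_*}{\eta_*},\qquad\Psi_\zeta=\frac{2s}{\zeta_*},\qquad\Psi_\eta=2\eta_*-\frac2{\eta_*^2}+\frac{2s}{\eta_*}<\frac{4s}{\eta_*}.$$

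For $\Lambda>0$, introduce the linear coordinates

$$X_1=\Lambda(\zeta+g\eta),\qquad X_2=\eta,\qquad X_3=\Lambda\omega,\qquad\text{where }g=\frac{4\zeta_*}{(1-m)\eta_*}.$$

The leading term of $X_1'$ is $\Lambda(Z+g\eta)$. Its gradient at $P_*$ in the new coordinates is $(m,0,0)$. Also,

$$\frac{\partial\Psi}{\partial X_2}=\Psi_\eta-g\Psi_\zeta<\frac{4s}{\eta_*}-\frac{8s}{(1-m)\eta_*}<0.$$

Fix $\Lambda$ so large that $|\partial\Psi/\partial X_1|+|\partial\Psi/\partial X_3|<-\partial\Psi/\partial X_2$ at $P_*$.

Let $Q$ be any sufficiently small cube centered at $P_*$ in these coordinates. By (4.7), there is $c_1>0$ such that, for small $\varepsilon$, the three absolute row sums of the Jacobian of $\Phi_\varepsilon$ on $Q$ are at most

$$\frac{1+m}2,\qquad1-c_1\varepsilon^2,\qquad\frac12.$$

The corresponding coordinates of $\Phi_\varepsilon(P_*)-P_*$ are $O(\varepsilon^2)$, $O(\varepsilon^4)$ and $O(\varepsilon^2)$. Comparing row by row gives $\Phi_\varepsilon(Q)\subset Q$ for small $\varepsilon$.

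The row sums also show that $\Phi_\varepsilon$ is a contraction in the maximum norm. Since $Q$ can be taken arbitrarily small, $P_\varepsilon\to P_*$. □

**Theorem 4.7.** *Let $L>2$, and let $\alpha_0>0$ with $\alpha_0\ne1/2$. There exist an LCP in three variables, a number $\bar\alpha$ and a nonempty open cone $\mathcal K$ with the following properties.*

*(i) The matrix $M$ is symmetric positive definite with $\|M\|<\min\{L,4\}$, and the solution is strictly complementary.*

*(ii) Suppose that $\alpha_{\max}\ge\bar\alpha$ and $\inf_kT_k>0$. For every $u_0\in u^*+\mathcal K$ sufficiently close to $u^*$, Algorithm 1 accepts every trial point and stays in the orthant of $u^*$. Its iterates approach a $14$-periodic orbit that does not contain $u^*$.*

**Proof.** *Choice of the shift.* Choose $m\in(0,1)$ and $L_1$ with

$$L_0:=\frac{(1+m)^2}{2m}<L_1<\min\{L,4\}.$$

This is possible because $L_0\to2$ as $m\to1$. Use (4.9) and put $d=\zeta_*(b-\zeta_*)$, so that $b^2/(2d)=L_0$. Take $Q$ in Lemma 4.6 so small that $\zeta(b-\zeta)<3d/2$ on $Q$.

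By (4.5), seven steps from the state $P$ multiply $p$ by

$$\Gamma(P)=\prod_{k=1}^7\frac{\rho_k}{\rho_k+\bar a}.$$

Put $\bar a=\sigma\varepsilon^{10}$. By (4.8), $\Gamma(P_\varepsilon)\to-d/(\sigma-d)$ as $\varepsilon\to0$, uniformly for $\sigma\in[3d/2,3d]$. The limit runs from $-2$ to $-1/2$ on this interval. By the intermediate value theorem, we can choose $\sigma=\sigma_\varepsilon$ with

$$\Gamma(P_\varepsilon)=-1,\qquad\sigma_\varepsilon\to2d.\tag{4.10}$$

For small $\varepsilon$, the function $\Gamma$ is then smooth and negative on $Q$.

*The complementarity problem.* Set

$$M=\begin{pmatrix}a&0&(1-a)\kappa\\0&1&(1-a)\nu\\(1-a)\kappa&(1-a)\nu&L_1\end{pmatrix}.$$

As $\varepsilon\to0$, we have $M\to\operatorname{diag}(0,1,L_1)$. The Schur complement of the leading $2\times2$ block satisfies

$$L_1-(1-a)^2(\kappa^2/a+\nu^2)\to L_1-L_0>0.$$

Thus $M$ is positive definite and $\|M\|<\min\{L,4\}$ for small $\varepsilon$.

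For $S=\{1,2\}$ we have $J_S=J$. Put $u^*=(1,1,-1)^T$ and $q=-2Ju^*$. Then $F(u)=2J(u-u^*)$ on $O_S$, and (i) holds. By Lemma 3.2, $J$ is positive definite. Hence all BB steps for this affine mapping are positive and bounded by some $\bar\alpha\ge\alpha_0$.

*Entering $Q$.* The given initial step corresponds to

$$\rho_0=\frac{1/(2\alpha_0)-a}{1-a}\ \to\ \frac1{2\alpha_0}\notin\{0,1\}.$$

Using (4.5), choose $v_0$ and $Y_0$ so that $v_1=\zeta_*\eta_*^3\varepsilon^{-10}$ and $Y_1=\eta_*/\varepsilon$. Then $v_0$ has order $\varepsilon^{-10}$, and $Y_1-Y_0=\varepsilon^3/(1-\rho_0)$.

Formula (A.3) of the appendix gives $G_1=Y_0+1/Y_0+O(\varepsilon^7)$. So the state at time $1$ is $(\zeta_*,\eta_*,\omega)$ with $\omega=1/(1-\rho_0)+O(\varepsilon^2)$, which is bounded. By (4.7), the state at time $8$ is $P_*+O(\varepsilon^2)$. It lies in the interior of $Q$ for small $\varepsilon$.

Now fix $\varepsilon$. By continuity, the state at time $8$ lies in $Q$ for all $(v_0,Y_0)$ in a small open disc. The corresponding residuals $r_0$ with $p_0>0$ form an open cone. Let $\mathcal K$ be its preimage under $2J$.

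*The limiting orbit.* For a starting point in $u^*+\mathcal K$, the states at times $1+7j$ converge geometrically to $P_\varepsilon$. The function $\log|\Gamma|$ is Lipschitz on $Q$ and vanishes at $P_\varepsilon$ by (4.10). Its sum along any orbit in $Q$ therefore converges absolutely, with a uniform bound.

It follows that $(-1)^jp_{1+7j}$ has a finite nonzero limit. By (4.5), the residuals approach a sequence of nonzero vectors $\hat r_k$ with $\hat r_{k+7}=-\hat r_k$. Moreover, $\|r_k\|\le C\|r_0\|$ for all $k$, with $C$ uniform on the cone.

If $u_0$ is close enough to $u^*$, this bound keeps all iterates in $O_S$. It also gives $h(u_{k+1})+c\alpha_kh(u_k)\le\inf_jT_j/\theta$. Hence (2.3) always holds, and Algorithm 1 generates exactly this sequence. □

### 4.3. Two discrete Laplacians

The criterion in Theorem 4.1(i) separates two standard matrices.

**Example 4.8.** Let $M$ be the five-point Dirichlet Laplacian on a square grid, with entries $4$ and $-1$. This is the matrix of [1, Example 5.1]. Given $S$ and $v\ne0$, extend $v$ by zero from $S$ to $\mathbb Z^2$. Then

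$$v^TAv=\sum_{\text{edges }ij}(v_i-v_j)^2\ge\sum_{j\notin S}\sum_{i\sim j}v_i^2\ge\frac14\sum_{j\notin S}\Big(\sum_{i\sim j}v_i\Big)^2\ge\frac14\|Bv\|^2.$$

Let $j$ be the right neighbor of a rightmost point in the support of $v$. The first inequality is strict if $j\in S$, and the second is strict if $j\notin S$. So (2.2) holds. With $T_k\to0$, the method converges for every grid size, every $q$ and every starting point.

**Example 4.9.** Let $M$ be the seven-point Dirichlet Laplacian on an $N\times N\times N$ grid, with entries $6$ and $-1$, and let $N\ge5$. Take $S$ to be one color class of the checkerboard coloring. Then

$$A=6I,\qquad\|B\|^2=36\cos^2\frac\pi{N+1}\ge27>24.$$

So (2.2) fails. At any finite initial temperature, the method breaks down for some $q$ and $u_0$.

## 5. Conclusions

For LCPs with arbitrary $q$, the positive definiteness assumed in [1] is necessary and sufficient for global convergence of the cooled method. Continuity of the Jacobian and summability of the temperatures can be dropped. On the two nonlinear classes considered here, the exact condition is $\chi<4$.

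Without cooling, local convergence at a strictly complementary solution is guaranteed when $f'(x^*)$ is symmetric positive definite with norm at most $2$. No larger constant works for all step caps.

Both thresholds depend on the scale of $f$, although problem (1.1) does not. They therefore give rules for scaling. Replacing $f$ by $f/s$ makes the cooled method globally convergent on a whole class exactly when $s>\chi/4$. In the symmetric, strictly complementary case, $s\ge\|f'(x^*)\|/2$ also makes the safeguard unnecessary near the solution.

The cycles of Theorem 4.7 use steps of order $\varepsilon^{-10}$. We have not determined the second threshold under a fixed cap such as $\alpha_{\max}=10^2$.

## Appendix A. Proof of Lemma 4.5

Here $O(\varepsilon^j)$ means $\varepsilon^j$ times a rational function of $(P,\varepsilon)$ that is regular at $\varepsilon=0$ on the domain of the lemma. Such estimates are uniform on compact sets and may be differentiated with respect to $P$. We write $X\simeq X'$ for $X=X'(1+O(\varepsilon^2))$.

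Since $J_0(1,v,y-\kappa)^T=(0,v,y+\nu v)^T$, formula (4.4) gives

$$\rho_{k+1}=\frac{v_k^2+(y_k-\kappa)(y_k+\nu v_k)}{1+v_k^2+(y_k-\kappa)^2}.\tag{A.1}$$

The numerator minus the denominator is $(y_k-\kappa)(\nu v_k+\kappa)-1$. Hence

$$G_{k+1}=\Big(Y_k+\frac1{Y_k}\Big)\,\frac{1+\dfrac{1-2\kappa y_k+\kappa^2}{v_k^2+y_k^2}}{\Big(1-\dfrac\kappa{y_k}\Big)\Big(1+\dfrac\kappa{\nu v_k}\Big)-\dfrac1{\nu v_ky_k}}.\tag{A.2}$$

In particular,

$$\frac1{v_k}=O(\varepsilon^6),\quad\frac1{y_k}=O(\varepsilon^5)\quad\Longrightarrow\quad G_{k+1}=\Big(Y_k+\frac1{Y_k}\Big)\big(1+O(\varepsilon^8)\big).\tag{A.3}$$

This implication also holds with the usual meaning of $O$. We now apply (4.5) seven times, using $\rho_k-1=\varepsilon^3/G_k$.

*Step 1.* By (4.6), $\rho_1-1\simeq\varepsilon^4/\eta$. Thus

$$v_2\simeq\zeta\eta^2\varepsilon^{-6},\qquad Y_2=-\frac\varepsilon\eta+\omega\varepsilon^3,\qquad y_2\simeq-\zeta\eta\varepsilon^{-5}.$$

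*Step 2.* By (A.3) with $k=1$, $G_2=\eta/\varepsilon+\varepsilon/\eta+O(\varepsilon^7)$. Hence $\rho_2-1\simeq\varepsilon^4/\eta$, and

$$v_3\simeq\zeta\eta\varepsilon^{-2},\qquad Y_3=-\frac\eta\varepsilon-\frac{2\varepsilon}\eta+O(\varepsilon^3),\qquad y_3\simeq-\zeta\eta^2\varepsilon^{-3}.$$

*Step 3.* By (A.3) with $k=2$,

$$G_3=-\frac\eta\varepsilon-\Big(\omega\eta^2+\frac1\eta\Big)\varepsilon+O(\varepsilon^3).$$

Hence $\rho_3-1\simeq-\varepsilon^4/\eta$, and

$$v_4\simeq-\zeta\varepsilon^2,\qquad Y_4=O(\varepsilon),\qquad y_4=O(\varepsilon^3).$$

*Step 4.* For $k=3$, the term $1/(\nu v_3y_3)$ in (A.2) is $O(\varepsilon^2)$, and all the other corrections are $O(\varepsilon^4)$. Therefore

$$G_4=Y_3+\frac1{Y_3}+\frac1{\nu v_3^2}+O(\varepsilon^3)=Y_3-\frac\varepsilon\eta+\frac\varepsilon{(\zeta\eta)^2}+O(\varepsilon^3).$$

So $\rho_4-1\simeq-\varepsilon^4/\eta$. Since $Y_5=Y_3-G_3-G_4$, we obtain

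$$v_5\simeq\frac\zeta\eta\varepsilon^6,\qquad Y_5=\frac\eta\varepsilon+\varepsilon\Psi(P)+O(\varepsilon^3),\qquad y_5\simeq\zeta\varepsilon^5.$$

*Steps 5–7.* Whenever $\rho_k=O(\varepsilon^2)$ and $\rho_k\ne0$, formula (4.5) gives $v_{k+1}\simeq-v_k/\rho_k$ and $Y_{k+1}-Y_k\simeq\varepsilon^3$. Applying (A.1) with $k=4,5,6$ in turn, we find

$$\rho_5\simeq\zeta^2\varepsilon^4,\qquad v_6\simeq-\frac{\varepsilon^2}{\zeta\eta},\qquad y_6\simeq-\frac\varepsilon\zeta,$$

$$\rho_6\simeq-\zeta(b-\zeta)\varepsilon^{10},\qquad v_7\simeq-\frac{\varepsilon^{-8}}{\zeta^2\eta(b-\zeta)},$$

$$\rho_7\simeq\frac{\varepsilon^2}{\zeta^2},\qquad v_8\simeq\frac{\varepsilon^{-10}}{\eta(b-\zeta)}.$$

This proves (4.8). It also gives $Y_8=Y_5+O(\varepsilon^3)$, so

$$\eta'=\varepsilon Y_8=\eta+\varepsilon^2\Psi(P)+O(\varepsilon^4),\qquad\zeta'=\frac{\varepsilon^{10}v_8}{(\eta')^3}\simeq\frac1{\eta^4(b-\zeta)}.$$

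Finally, (A.3) applies with $k=7$ and yields

$$\omega'\varepsilon^3=Y_8+\frac1{Y_8}-G_8=(Y_8-Y_7)\Big(1-\frac1{Y_7Y_8}\Big)+O(\varepsilon^7)=\varepsilon^3+O(\varepsilon^5).$$

This proves (4.7). □
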